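# Fixed-time consensus control of disturbed parabolic multi-agent systems from an arbitrarily small actuator region

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fixed-time consensus (FXC) of identical linear reaction–diffusion agents on a smooth bounded domain of any dimension. The control acts only on a smooth interior subdomain or on an open piece of the boundary, however small. Unknown disturbances with a known bound enter through the same region. For every directed graph with a spanning tree and every $T>0$, we construct a memoryless, time-invariant controller that uses only the relative state profiles of neighbours. Solutions exist for all bounded initial data, and every solution is in exact consensus from time $T$ on. On a strongly connected graph all agents use the same law, and its relay gain may be any number above the disturbance bound. On other graphs the non-root agents use a larger relay gain. For this controller the graph condition is necessary, and the relay thresholds are sharp up to equality. Without disturbance, one continuous law serves all agents. The relay term alone gives finite-time consensus (FTC) from small initial disagreement.

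## 1 Introduction

The consensus problem for multi-agent systems (MASs) asks for local rules that make all agents agree. For integrators, linear rules give asymptotic agreement exactly when the graph has a spanning tree [1, 2]. Cortés [3] and Wang and Xiao [4] obtained agreement in finite time by means of signs and fractional powers. Parsegov et al. [5] and Zuo and Tie [6] added superlinear terms, which make the settling time bounded independently of the initial state.

Many agents, such as heated bodies and diffusing populations, are described by partial differential equations (PDEs). Pilloni et al. [7] synchronized heat equations asymptotically through a boundary sliding mode. Deutscher [8] treated cooperative output regulation of parabolic networks. Bi et al. [9] recently obtained exponential synchronization and input-to-state estimates by boundary control. Wang and Huang [10] obtained FTC by boundary control for first-order hyperbolic agents.

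Wang, Li and Huang [11] raised the FTC and FXC problems for parabolic agents. Their controllers cover undirected graphs with disturbance and detail-balanced graphs without it, but they act at every point of the domain. With the boundary or localized actuators used in practice, most of the state can be reached only through diffusion. Restricting a classical protocol to the actuator then fails to give FTC; see Proposition 3.1(iii).

Even for one heat equation this setting is delicate. Coron and Nguyen [12], in one dimension, and Xiang [13], in any dimension, achieved finite-time stabilization with time-varying feedback. Polyakov et al. [14] used state-dependent switching in one dimension, and Wu et al. [15] gave Lyapunov criteria for boundary controllers. Under a localized disturbance, Calle et al. [16] obtained any exponential rate. Labbadi et al. [17] obtained robust fixed-time convergence of the actuated part of the state. A network adds another obstacle. A nonlinear feedback gives different effective gains to agents whose errors have different sizes, and on a graph with cycles these errors cannot be treated one after another.

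In this paper we solve the FXC problem for
$$
y_{i,t}=\Delta y_i+cy_i+\mathbf 1_{\mathcal O}(u_i+d_i),\qquad i=1,\dots,N,
$$
where $c\ge0$, $\mathcal O$ is a smooth interior subdomain and $|d_i|\le d_{\max}$. We also solve it when $u_i+d_i$ is a flux through an open piece $\mathcal O$ of the boundary. The contributions are as follows.

(1) FXC is reached within any chosen time, from all bounded initial data, on every directed graph with a spanning tree. Agent $i$ measures the profile $\sum_ja_{ij}(y_i-y_j)$ and needs no clock, memory or observer. We know of no earlier FTC result of this kind for parabolic agents with localized or boundary actuation and a locally bounded feedback, even without disturbance.

(2) The small actuator costs nothing in relay gain. On strongly connected graphs every relay gain above $d_{\max}$ is admissible, while no controller with inputs bounded by a constant below $d_{\max}$ can maintain consensus. If the graph is not strongly connected and there is a disturbance, each agent must know whether it is a root.

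(3) The controller is a classical scalar protocol whose argument is shifted by a nonlocal map $\kappa$. At size $e^{-s}$, this map is close to a linear feedback with decay rate of order $\lambda(s)=(\mu+|s|)^{8/7}$. Its relative deviation from linearity is $O(\lambda^{3/8})$, whereas the closed loop tolerates deviations of order $\lambda^{1/2}$. Thus the agents behave as if they shared one gain. The settling time is bounded because $\sum_{s\in\mathbb Z}1/\lambda(s)<\infty$.

Several ingredients have earlier sources. The implicit choice of a gain follows Korobov [18]; see also [19]. Weighted Gramians come from [20, 21]. Increasing decay rates at cost $e^{C\sqrt\lambda}$ come from [12, 13]. Obtaining finite-time convergence by perturbing a linear design is in the spirit of [22], and the convexity estimates are of the type used in [23].

Section 2 collects the tools, formulates the problem, constructs $\kappa$ and proves solvability. Section 3 proves the consensus theorems. Section 4 gives two examples, and Section 5 concludes.

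*Notations.* We write $\mathbf 1=(1,\dots,1)^T$, $\mathbf e_i$ for the coordinate vectors and $r_+=\max\{r,0\}$. The function $\operatorname{sig}^\vartheta r=|r|^\vartheta\operatorname{sign}r$ acts on vectors componentwise. The set $\operatorname{Sgn}r$ is $\{\operatorname{sign}r\}$ for $r\ne0$ and $[-1,1]$ for $r=0$. The norm of $L^2(U)$ is $\|\cdot\|_U$, and $\|\cdot\|_\infty$ is the essential supremum. Constants $C$ may change from line to line. They never depend on the solution, the scale $s$, or the design parameters $\mu$ and $\gamma$.

## 2 Preliminaries

### 2.1 Graph theory

Let $G$ be a directed graph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives data from $j$ when $a_{ij}>0$. The Laplacian is given by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. Let $\operatorname{dist}(i,j)$ be the least $m\ge 0$ for which there is a chain $i=i_0,\dots,i_m=j$ with all $a_{i_li_{l+1}}>0$.

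**Definition 2.1.** A node $j$ is a *root* if $\operatorname{dist}(i,j)<\infty$ for all $i$. The set of roots is $R$, and its complement is $F$. The graph has a *spanning tree* if $R\ne\emptyset$. It is *strongly connected* if $F=\emptyset$.

When $R\neq\emptyset$, the following facts from the theory of finite Markov chains are standard.

- One has $\ker\mathcal L=\mathbb R\mathbf 1$.
- Roots receive data only from roots and form a strongly connected subgraph. There are $\omega_i>0$, $i\in R$, with $\sum_{i\in R}\omega_i(\mathcal Lv)_i=0$ for all $v$.
- There is a vector $H$ with $H_i=0$ on $R$, and with $H_i>0$ and $(\mathcal LH)_i=1$ on $F$. It is the mean hitting time of $R$.

### 2.2 Critical lemmas

In the next two lemmas, $U\subset\mathbb R^n$ is a bounded open set with $C^\infty$ boundary and outer normal $\mathbf n$.

**Lemma 2.1** ([24]; see also [25]). Let $A$ be $-\Delta$ on $U$ with Dirichlet conditions. Let $\Sigma_0\subset\partial U$ be relatively open and meet the boundary of every component of $U$. Then
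$$
\|e^{-\tau A}\varphi\|_U^2\le e^{C/\tau}\int_0^\tau\|\partial_{\mathbf n}e^{-tA}\varphi\|_{\Sigma_0}^2\,dt,\qquad 0<\tau\le1,\quad \varphi\in\operatorname{dom}A .
$$

**Lemma 2.2** ([26, 27]). The Neumann heat semigroup $S(t)$ on $U$ is symmetric and positivity preserving, and $S(t)1=1$. Moreover,
$$
\|S(t)\phi\|_\infty\le Ct^{-n/2}\|\phi\|_{L^1(U)}\quad(0<t\le1),\qquad \|\phi\|_{\partial U}^2\le C\|\phi\|_U\|\phi\|_{H^1(U)} .
$$

### 2.3 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary, and let $c\ge0$. The diffusion coefficient is normalized to $1$ by rescaling time. We treat two cases together.

*Interior case.* The set $\mathcal O\Subset\Omega$ is nonempty and open, with $C^\infty$ boundary, and
$$
y_{i,t}=\Delta y_i+cy_i+\mathbf 1_{\mathcal O}(u_i+d_i)\ \text{ in }\Omega,\qquad y_i=0\ \text{ on }\partial\Omega .
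$$
Put $V=H^1_0(\Omega)$, $D=\Omega\setminus\overline{\mathcal O}$ and $\Sigma=\partial\mathcal O$.

*Boundary case.* The set $\mathcal O\subset\partial\Omega$ is nonempty and relatively open, and
$$
y_{i,t}=\Delta y_i+cy_i\ \text{ in }\Omega,\qquad \partial_{\mathbf n}y_i=u_i+d_i\ \text{ on }\mathcal O,\qquad y_i=0\ \text{ on }\partial\Omega\setminus\mathcal O .
$$
Put $V=\{\phi\in H^1(\Omega):\phi=0\text{ a.e. on }\partial\Omega\setminus\mathcal O\}$, $D=\Omega$ and $\Sigma=\mathcal O$.

We give $\mathcal O$ the volume measure in the first case and the surface measure in the second. Both systems then read
$$
\langle y_{i,t},\phi\rangle+\int_\Omega\nabla y_i\cdot\nabla\phi=c\int_\Omega y_i\phi+\int_{\mathcal O}(u_i+d_i)\phi,\qquad\phi\in V. \tag{2.1}
$$
The initial state $y^0$ belongs to $L^\infty(\Omega)^N$. The disturbances are measurable and satisfy $|d_i|\le d_{\max}$.

Fix $0<\alpha<1<\beta$ and put $\xi_i=(\mathcal Ly)_i$. The controller is defined pointwise on $\mathcal O$ by
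$$
u_i\in-b_i\operatorname{Sgn}\sigma_i-\gamma\big(\operatorname{sig}^\alpha\sigma_i+\operatorname{sig}^\beta\sigma_i\big),\qquad \sigma_i=\xi_i-\kappa(\xi_i). \tag{2.2}
$$
Here $\gamma\ge0$. The map $\kappa:L^2(\Omega)\to V\cap W^{1,\infty}(\Omega)$ is constructed in Section 2.4 from $\Omega$, $\mathcal O$ and one parameter $\mu$. We take $b_i=b_R\ge0$ on $R$ and $b_i=b_F\ge0$ on $F$. The relevant gain condition is
$$
b_R>d_{\max}\ \text{ if }|R|\ge2,\qquad b_F>b_R+2d_{\max}\ \text{ if }F\ne\emptyset . \tag{2.3}
$$

**Definition 2.2.** A *solution* on $[0,T_0)$ is a measurable pair $(y,u)$ that satisfies (2.1) and (2.2) almost everywhere, with $y(0)=y^0$ and
$$
y_i\in L^2(0,t;V)\cap H^1(0,t;V')\cap L^\infty(\Omega\times(0,t))\quad\text{for all }t<T_0 .
$$
The MAS achieves *FTC from $y^0$* if, for every admissible disturbance, every maximal solution is global and satisfies $y_1(t)=\dots=y_N(t)$ for all $t\ge t^*$, with some finite $t^*$. It achieves *FXC* if this holds for all $y^0$, with one bound $T_{\max}$ for all these times.

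In particular, solutions are continuous in time with values in $L^2(\Omega)^N$.

### 2.4 Construction of the shift

Let $A$ be $-\Delta$ on $D$ with Dirichlet conditions, and put $\mathcal N\varphi=-\partial_{\mathbf n}\varphi|_\Sigma$. Testing (2.1) with $\varphi\in\operatorname{dom}A$, extended by zero, gives
$$
\frac{d}{dt}\int_D\xi_i\varphi=\int_D\xi_i(c-A)\varphi+\int_\Sigma\xi_i\,\mathcal N\varphi . \tag{2.4}
$$
Neither $u$ nor $d$ appears here. The trace of $\xi_i$ on $\Sigma$ acts as an input, and $\kappa(\xi_i)$ is the value we want that trace to take.

Fix an integer $p>1+n/4$. Let $Y=\operatorname{dom}A^p\subset C^2(\overline D)$, with norm $\|A^p\varphi\|_D$. Let $X=Y'$, with norm $\|A^{-p}z\|_D$. Functions on $\Omega$ are regarded as elements of $X$ by restriction to $D$.

Choose a smooth $\chi:\partial D\to[0,1]$ supported in $\Sigma$. In the interior case let $\chi=1$ on $\Sigma$. In the boundary case let $\chi=1$ on some nonempty open set. Since $\Omega$ is connected, this set meets the boundary of every component of $D$. Put $\mathcal C=\chi\mathcal N$, and let $c_0$ be its norm from $Y$ to $L^2(\Sigma)$.

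There is a bounded linear map
$$
E:Y\to V\cap W^{1,\infty}(\Omega),\qquad E\varphi|_\Sigma=\chi^2\mathcal N\varphi .
$$
Indeed, differentiate $\varphi$ along a smooth vector field equal to $-\chi^2\mathbf n$ on $\partial D$. In the interior case, extend the result into $\mathcal O$ by a linear extension operator.

For a symmetric bilinear form $q$ we write $q(\varphi)=q(\varphi,\varphi)$.

**Lemma 2.3.** For every $\lambda\ge\max\{1,c_0^2\}$ there is a symmetric form $q=q^\lambda$ on $Y$ such that
$$
e^{-C\sqrt\lambda}\|\varphi\|_Y^2\le q(\varphi)\le\|\varphi\|_Y^2, \tag{2.5}
$$
$$
\lambda q(\varphi)-2q(A\varphi,\varphi)\le\|\mathcal C\varphi\|_\Sigma^2\qquad(\varphi\in\operatorname{dom}A^{p+1}), \tag{2.6}
$$
$$
\|\mathcal C\varphi\|_\Sigma^2\le C\lambda^{3/2}q(\varphi), \tag{2.7}
$$
with $C$ independent of $\lambda$.

**Proof.** Split $\varphi=\varphi_1+\varphi_2$ into its spectral parts for the eigenvalues $\le\lambda$ and $>\lambda$. Set
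$$
\mathcal G(\varphi_1)=\int_0^\infty e^{-4\lambda t}\|\mathcal Ce^{tA}\varphi_1\|_\Sigma^2\,dt,\qquad q(\varphi)=\tfrac12\mathcal G(\varphi_1)+\|\varphi_2\|_Y^2 .
$$
Clearly $\mathcal G(\varphi_1)\le c_0^2\|\varphi_1\|_Y^2/(2\lambda)$. Applying Lemma 2.1 to $e^{\tau A}\varphi_1$ gives $\|\varphi_1\|_D^2\le e^{C/\tau+4\lambda\tau}\mathcal G(\varphi_1)$. Take $\tau=\lambda^{-1/2}$ and use $\|\varphi_1\|_Y\le\lambda^p\|\varphi_1\|_D$ to obtain (2.5).

Integrating the derivative of the integrand of $\mathcal G$ gives
$$
4\lambda\mathcal G(\varphi_1)-2\mathcal G(A\varphi_1,\varphi_1)=\|\mathcal C\varphi_1\|_\Sigma^2 .
$$
Hence the left side of (2.6) is at most
$$
\tfrac12\|\mathcal C\varphi_1\|_\Sigma^2-\lambda\|\varphi_2\|_Y^2\le\|\mathcal C\varphi\|_\Sigma^2+(c_0^2-\lambda)\|\varphi_2\|_Y^2\le\|\mathcal C\varphi\|_\Sigma^2 .
$$

For (2.7), let $L_j$ be the Laguerre polynomials. The functions $\sqrt{4\lambda}\,e^{-2\lambda t}L_j(4\lambda t)$ are orthonormal in $L^2(0,\infty)$, and $\int_0^\infty e^{-at}L_j(4\lambda t)\,dt=(a-4\lambda)^ja^{-j-1}$ for $a>0$. The coefficients of $e^{-2\lambda t}\mathcal Ce^{tA}\varphi_1$ in this system are therefore
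$$
(4\lambda)^{-1/2}\,\mathcal C(1-Z)Z^j\varphi_1,\qquad Z=-A(4\lambda-A)^{-1}.
$$
Here $Z$ acts on the low modes, where its norm is at most $1/3$. The sum of the first $m$ coefficients telescopes, so Bessel's inequality gives
$$
\|\mathcal C\varphi_1\|_\Sigma\le\sqrt{4\lambda m\,\mathcal G(\varphi_1)}+c_03^{-m}\|\varphi_1\|_Y .
$$
By (2.5), for $m=\lceil C\sqrt\lambda\rceil$ with $C$ large the last term is at most $c_0\sqrt{q(\varphi)}$. Also $\|\mathcal C\varphi_2\|_\Sigma\le c_0\sqrt{q(\varphi)}$. This proves (2.7). ∎

We now join these forms into a slowly varying family. For large $\mu\ge1$ put
$$
\lambda(s)=(\mu+|s|)^{8/7},\qquad s_k=(2^k-1)\mu,\qquad q^{(k)}=q^{\lambda(s_{k+1})}\quad(k\ge0).
$$
On $[s_k,s_{k+1}]$, let $\eta=e^{-C\sqrt{\lambda(s_{k+2})}}$ with $C$ from (2.5). Let $\theta(s)$ increase from $0$ to $1$ in such a way that $\log\frac{\theta+\eta}{1-\theta+\eta}$ is affine in $s$. Define
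$$
q_s=q_{-s}=(1-\theta(s))\,q^{(k)}+\theta(s)\,q^{(k+1)} .
$$
The two rates involved lie in $[\lambda(s),5\lambda(s)]$. Thus $q_s$ satisfies (2.5)–(2.7) with $\lambda=\lambda(s)$.

The interval has length at least $\frac12\lambda(s)^{7/8}$, so the affine function has slope $\epsilon\le C\lambda(s)^{-3/8}$. Moreover $\theta'\le\epsilon(\min\{\theta,1-\theta\}+\eta)$. Hence $s\mapsto q_s$ is continuous and piecewise $C^1$, with
$$
|\partial_sq_s(\varphi)|\le\epsilon\big(q_s(\varphi)+2\eta\|\varphi\|_Y^2\big)\le C\lambda(s)^{-3/8}q_s(\varphi). \tag{2.8}
$$

Define $P_s:X\to Y$ by $q_s(P_sz,\varphi)=\langle z,\varphi\rangle$. Let $|z|_s=\langle z,P_sz\rangle^{1/2}$ be the norm dual to $q_s^{1/2}$. By (2.5),
$$
\|z\|_X\le|z|_s\le e^{C\sqrt{\lambda(s)}}\|z\|_X,\qquad\|P_sz\|_Y\le e^{C\sqrt{\lambda(s)}}|z|_s . \tag{2.9}
$$
The difference $P_sz-A^{-2p}z$ is a finite sum of eigenfunctions. In particular $P_sz\in\operatorname{dom}A^{p+1}$ when $z\in L^2(D)$.

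Differentiate the definition of $P_s$ and use (2.8). For $\mu$ large, which we assume from now on,
$$
q_s(\partial_sP_sz)^{1/2}\le C\lambda(s)^{-3/8}|z|_s,\qquad\big|\partial_s\log|z|_s\big|\le\tfrac12\quad(z\ne0). \tag{2.10}
$$
For $z\ne0$, the function $s\mapsto s+\log|z|_s$ therefore has slope at least $1/2$ and a unique zero $\ell(z)$. We define
$$
\Phi(z)=P_{\ell(z)}z,\qquad\Phi(0)=0,\qquad\kappa(z)=-E\Phi(z).
$$

**Lemma 2.4.** There is $C_1>0$ such that the following holds for every $s\in\mathbb R$, with $M=M(s)=e^{C_1\sqrt{\lambda(s)}}$ and $\rho=e^{-s}$. For all $z\in X$,
$$
|z|_s\le M\|z\|_X,\qquad\|\mathcal NP_sz\|_\Sigma+\|EP_sz\|_{W^{1,\infty}}\le M|z|_s . \tag{2.11}
$$
If $|z|_s\le2\rho$ and $|z'|_s\le2\rho$, then
$$
\|\kappa(z)\|_{W^{1,\infty}}\le M\rho,\qquad\|\kappa(z)-\kappa(z')\|_\infty\le M\rho^{1/2}\|z-z'\|_X^{1/2}, \tag{2.12}
$$
$$
\|\mathcal C(\Phi(z)-P_sz)\|_\Sigma\le C\lambda(s)^{3/8}\rho . \tag{2.13}
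$$

**Proof.** Estimate (2.11) follows from (2.9). Let $0<|z|_s\le2\rho$ and $\ell=\ell(z)$. By (2.10), $\ell\ge s-2$, and $|z|_r\le2e^{-r}$ for $r$ between $s$ and $\ell$. Subadditivity of fractional powers gives
$$
\lambda(r)^{1/2}\le\lambda(s)^{1/2}+|r-s|^{4/7},\qquad\lambda(r)^{3/8}\le\lambda(s)^{3/8}+|r-s|^{3/7}. \tag{2.14}
$$
By (2.7) and (2.10), $\|\mathcal C\partial_rP_rz\|_\Sigma\le C\lambda(r)^{3/8}e^{-r}$ between $s$ and $\ell$. Integration gives (2.13).

By (2.14), for each $C$ there is $C'$ with
$$
e^{C\sqrt{\lambda(\ell)}}\le e^{C'\sqrt{\lambda(s)}}e^{(\ell-s)/2}. \tag{2.15}
$$
Since $\|\Phi(z)\|_Y\le e^{C\sqrt{\lambda(\ell)}}e^{-\ell}$, the first bound in (2.12) follows. The same estimate shows that $\Phi$ is continuous at $0$, because $\ell(z)\to\infty$ as $z\to0$.

For $\tilde z$ near $z$ we have $|\ell(\tilde z)-\ell|\le2\big|\log(|\tilde z|_\ell/|z|_\ell)\big|$. Together with (2.5), (2.9) and (2.10), this shows that $\Phi:X\to Y$ is Lipschitz near $z$, with constant at most $e^{C\sqrt{\lambda(\ell)}}$. As $e^{-\ell}=|z|_\ell\ge\|z\|_X$, (2.15) bounds this constant by $e^{C'\sqrt{\lambda(s)}}\rho^{1/2}\|z\|_X^{-1/2}$. The integral of $\|\cdot\|_X^{-1/2}$ along a segment of length $l$ in $X$ is at most $4\sqrt l$. Integrating along the segment from $z$ to $z'$ proves the second bound in (2.12). ∎

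Since $\log M(s)=o(|s|)$, every bounded subset of $X$ lies in $\{|z|_s\le e^{-s}\}$ for $s$ sufficiently negative. Thus $\kappa:X\to L^\infty(\Omega)$ is bounded and Hölder continuous on bounded sets.

### 2.5 Solvability of the closed loop

**Proposition 2.1.** For every $y^0\in L^\infty(\Omega)^N$ and every admissible disturbance, (2.1)–(2.2) has a maximal solution. A maximal solution along which $\|\mathcal Ly(t)\|_\infty$ stays bounded is global.

**Proof.** For a given bounded $u$, the linear problem (2.1) has a unique solution. For every $\varepsilon>0$ it satisfies
$$
\|y(t)\|_\infty\le e^{ct}\big(\|y^0\|_\infty+(\varepsilon+C_\varepsilon t)\|u+d\|_\infty\big). \tag{2.16}
$$
In the interior case this is the weak maximum principle. In the boundary case, choose a smooth $\phi$ with $0\le\phi\le\varepsilon$ and $\partial_{\mathbf n}\phi\ge1$. Then compare $\pm y_i$ with the supersolution $e^{ct}\big(\|y^0\|_\infty+(\phi+t\|\Delta\phi\|_\infty)\|u+d\|_\infty\big)$.

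Let $U_0$ bound the right side of (2.2) for $\|y\|_\infty\le\|y^0\|_\infty+1$. Let $\mathcal U$ be the set of inputs on $(0,t_1)$ with $|u_i|\le U_0$. It is convex and weakly compact in $L^2$. For small $t_1$, (2.16) gives $\|y\|_\infty\le\|y^0\|_\infty+1$ for all $u\in\mathcal U$. Assign to $u$ the set of measurable selections of the right side of (2.2) along the corresponding $y$. This is a nonempty convex subset of $\mathcal U$.

Suppose $u^k\rightharpoonup u$ in $\mathcal U$. By the Aubin–Lions lemma, $y^k\to y$ in $L^2(0,t_1;H^{3/4}(\Omega))^N$. Hence, along a subsequence, $\sigma^k\to\sigma$ a.e. on $\mathcal O\times(0,t_1)$. Where $\sigma_i\ne0$, the sign terms converge pointwise. Elsewhere their weak limits lie in $[-1,1]$. The set-valued map therefore has a weakly closed graph, and the Kakutani–Fan–Glicksberg theorem gives a local solution. Zorn's lemma extends it to a maximal one.

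If $\mathcal Ly$ is bounded on a finite interval $[0,T_0)$, then so is $u$. By (2.16), $y$ extends boundedly to $T_0$, and the solution can be continued. ∎

**Remark 2.1.** Uniqueness is not claimed. With relays the common state can drift in different ways, as is known for integrators [28]. All convergence results below hold for every solution.

## 3 Main results

**Theorem 3.1.** In either the interior or the boundary case, suppose that $G$ has a spanning tree and that (2.3) holds. There are constants $\mu_0$ and $C_2$, depending only on $\Omega,\mathcal O,c,G,\alpha,\beta,b_R,b_F,d_{\max}$, with the following property. If
$$
\mu\ge\mu_0,\qquad\gamma\ge\exp(C_2\mu^{4/7}),
$$
then the controller (2.2) makes the MAS (2.1) achieve FXC, and
$$
t^*\le T_{\max}:=120\,\mu^{-1/7}.
$$
Consensus is also stable: $\sup_{t\ge0}\|\mathcal Ly(t)\|_\infty\to0$ as $\|\mathcal Ly^0\|_\infty\to0$, uniformly over disturbances and solutions.

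Any deadline $T>0$ is thus met by taking $\mu=\max\{\mu_0,(120/T)^7\}$. The proof uses two lemmas. The first gives a single convex function that is decreased by each term of the controller, even when its argument is perturbed.

**Lemma 3.1.** Suppose that $G$ has a spanning tree and that (2.3) holds. There are $\delta\in(0,1]$ and a seminorm $\Psi$ on $\mathbb R^N$, with kernel $\mathbb R\mathbf 1$ and smooth off its kernel, such that the following holds. If $\Psi(v)>0$ and $|\sigma-\mathcal Lv|_\infty\le\delta\Psi(v)$, then
$$
\Psi'(v)\cdot\operatorname{sig}^\vartheta\sigma\ge\delta\Psi(v)^\vartheta\quad(\vartheta=\alpha,\beta),\qquad\Psi'(v)\cdot w\ge\delta
$$
for every $w$ with $w_i\in b_i\operatorname{Sgn}\sigma_i+[-d_{\max},d_{\max}]$.

**Proof.** Call the vectors $w$ in the statement *relay vectors*, and call $\operatorname{sig}^\alpha\sigma$ and $\operatorname{sig}^\beta\sigma$ *power vectors*. Let $W(\sigma)$ be the set of all of them. Say that a seminorm is *good at $v$* if $\pi\cdot w>0$ for each of its subgradients $\pi$ at $v$ and each $w\in W(\mathcal Lv)$. Both $W$ and the subdifferential are locally bounded and have closed graphs. Hence the good points form an open cone. Write $\zeta=\mathcal Lv$.

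*Step 1: the roots.* If $|R|=1$, put $\Psi_R=0$. Otherwise let $v$ be nonconstant on $R$, and put $\Psi_1(v)=(\sum_{i\in R}\omega_i\zeta_i^2)^{1/2}>0$. Let $w=\operatorname{sig}^\vartheta\zeta$, and let $\Upsilon$ be a primitive of $\operatorname{sig}^{1/\vartheta}$. Strict convexity of $\Upsilon$ gives
$$
\Psi_1(v)\,\Psi_1'(v)\cdot w=\sum_{i,j\in R}\omega_ia_{ij}\zeta_i(w_i-w_j)>\sum_{i,j\in R}\omega_ia_{ij}\big(\Upsilon(w_i)-\Upsilon(w_j)\big)=0 .
$$
Indeed, equality would make $\zeta$ constant on $R$, and hence zero on $R$.

For small $\theta>0$ put
$$
\Psi_+(v)=\max_{i,j\in R}\big\{v_i+\theta^{\operatorname{dist}(i,j)}(v_i-v_j)\big\}.
$$
Let $(i,j)$ attain the maximum. Since $\Psi_+(v)>\max_Rv$, we have $v_i>v_j$. Put $\theta_l=\theta^{\operatorname{dist}(l,j)}$. Comparison with the pair $(l,j)$ gives
$$
v_i-v_l\ge(v_i-v_j)\frac{\theta_l-\theta_i}{1+\theta_l},\qquad l\in R.
$$
Some $l_0$ with $a_{il_0}>0$ has $\theta_{l_0}=\theta_i/\theta$. Therefore, for $\theta$ small depending only on $G$,
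$$
\zeta_i\ge(v_i-v_j)\,\theta_i\Big(\tfrac12a_{il_0}(\theta^{-1}-1)-\sum_la_{il}\Big)>0 .
$$

Now $\Psi_2(v)=\Psi_+(v)+\Psi_+(-v)$ is a seminorm invariant under addition of $\mathbf 1$. Each of its subgradients at $v$ is a convex combination of vectors supported in $R$ and within $\ell^1$-distance $4\theta$ of some $\mathbf e_i-\mathbf e_l$ with $\zeta_i>0>\zeta_l$.

Put $\Psi_R=\Psi_2+\varepsilon\Psi_1$, and normalize $\Psi_1(v)=1$. By compactness, every subgradient $\pi$ of $\Psi_R$ at $v$ satisfies
$$
\pi\cdot w\ge
\begin{cases}
2(b_R-d_{\max})-C(\theta+\varepsilon)&\text{for relay vectors},\\
\varepsilon/C-C\theta&\text{for power vectors},
\end{cases}
$$
with $C$ independent of $v,\theta,\varepsilon$. Choose $\varepsilon$ small and then $\theta$ smaller. Then $\Psi_R$ is good wherever it is positive.

*Step 2: the other agents.* If $F=\emptyset$, put $\Psi_0=\Psi_R$. Otherwise fix $i_0\in R$ and put $\Psi_F(v)=\max_{i\in F}|v_i-v_{i_0}|/H_i$.

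Let $v\notin\mathbb R\mathbf 1$ be constant on $R$. The subgradients of $\Psi_F$ at $v$ are convex combinations of vectors $\pm(\mathbf e_i-\mathbf e_{i_0})/H_i$ for which $\pm(v_i-v_{i_0})=\Psi_F(v)H_i$. For such an index and sign,
$$
\pm\zeta_i\ge\Psi_F(v)(\mathcal LH)_i>0,\qquad\zeta_{i_0}=0 .
$$
Thus $\pm(w_i-w_{i_0})$ is positive for power vectors, and is at least $b_F-b_R-2d_{\max}>0$ for relay vectors. So $\Psi_F$ is good at $v$.

By openness, and compactness modulo $\mathbb R\mathbf 1$, there is $\varepsilon'>0$ such that $\Psi_F$ is good at every $v\notin\mathbb R\mathbf 1$ with $\Psi_R(v)\le\varepsilon'\Psi_F(v)$. Hence $\Psi_0=\max\{\Psi_R,\varepsilon'\Psi_F\}$ has kernel $\mathbb R\mathbf 1$ and is good at every other point.

*Step 3: smoothing.* Approximate $\Psi_0$ locally uniformly by norms $\Psi^k$ on $\mathbb R^N/\mathbb R\mathbf 1$ that are smooth off the origin. Suppose the assertion failed for every pair $(\Psi^k,1/k)$. By homogeneity it would fail at points $v_k$ with $\Psi^k(v_k)=1$. Passing to a subsequence, we would obtain $v$ with $\Psi_0(v)=1$, a subgradient $\pi$ of $\Psi_0$ at $v$, and $w\in W(\mathcal Lv)$ with $\pi\cdot w\le0$. This contradicts Step 2. ∎

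The seminorms $\Psi(v)$, $|\mathcal Lv|_\infty$ and $\max_l|v_l-v_1|$ are equivalent. By homogeneity, $|\Psi'|\le C$ and $0\le\Psi''\le C/\Psi$. Put $\psi(r)=\delta(1+\gamma r^\alpha+\gamma r^\beta)$. Along any solution, Lemma 3.1 gives the following implication at almost every point of $\mathcal O\times(0,T_0)$:
$$
\Psi(v)>0,\ \ |\sigma-\mathcal Lv|_\infty\le\delta\Psi(v)\quad\Longrightarrow\quad\Psi'(v)\cdot(u+d)\le-\psi(\Psi(v)). \tag{3.1}
$$
The next lemma uses the input only through (3.1) and the fact that $\psi\ge0$. Put $J=6p$ and
$$
\mathcal S_s=\Big\{y\in L^\infty(\Omega)^N:\ \max_i|(\mathcal Ly)_i|_s\le e^{-s},\ \ \|\Psi(y)\|_\infty\le M(s)^Je^{-s}\Big\}.
$$

**Lemma 3.2.** There is $\mu_0$ such that the following holds for all $\mu\ge\mu_0$ and $s\in\mathbb R$. Write $\lambda=\lambda(s)$, $M=M(s)$, $\rho=e^{-s}$ and $\tau=8/\lambda$. Suppose that
$$
\psi(r)\ge M^{6J+24}\,r\qquad\text{for }M^{-2}\rho\le r\le M^{J+1}\rho . \tag{3.2}
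$$
If a solution on $[0,T_0)$ has $y(t_0)\in\mathcal S_s$, then $\|\Psi(y(t))\|_\infty\le CM^J\rho$ on $[t_0,t_0+\tau]\cap[0,T_0)$. If $t_0+\tau<T_0$, then also $y(t_0+\tau)\in\mathcal S_{s+1}$.

**Proof.** Taking $\mu_0$ large makes $\lambda$ exceed any fixed constant and $M$ exceed any fixed power of $\lambda$, uniformly in $s$. In particular we may assume $\tau\le1/2$. Let $I=[t_0,t_1]\subset[t_0,t_0+\tau]\cap[0,T_0)$ be an interval on which
$$
|\xi_i(t)|_s\le2\rho\quad\text{for all }i. \tag{3.3}
$$

We shall use functions $h=(\Psi(y-f)-g)_+$. Here $f\in(V\cap W^{1,\infty})^N$ and $g\in W^{1,\infty}$ do not depend on time, and $\inf g>0$. The vector $h\Psi'(y-f)$ is a Lipschitz function of $(y-f,g)$ that vanishes when $y-f=0$. It is therefore an admissible test function in (2.1). It is also the gradient of $h^2/2$ with respect to $y$. Mollification in time gives the usual identity $\langle y_t,h\Psi'(y-f)\rangle=\frac12\frac d{dt}\|h\|_\Omega^2$, and its analogue with a smooth weight.

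*Step 1: a maximum estimate.* Take $f=0$ and $g=g_0:=M\rho/\delta$, and call the resulting function $h_0$. By (2.12), $|\sigma-\mathcal Ly|_\infty\le\delta g_0$. Hence (3.1) gives $h_0\Psi'(y)\cdot(u+d)\le0$ on $\mathcal O$.

For $t'<t''$ in $I$, let $\phi(t)=S(t''-t)\phi_0$, where $S$ is the Neumann semigroup on $\Omega$ and $0\le\phi_0\in C_c^\infty(\Omega)$. Test (2.1) with $2\phi h_0\Psi'(y)$. The terms containing $\phi_t$ and $\nabla\phi$ cancel, and the remaining diffusion term is dissipative by convexity. Thus
$$
\frac d{dt}\int_\Omega\phi h_0^2\le2c\int_\Omega\phi h_0(h_0+g_0)\le3c\int_\Omega\phi\,(h_0^2+g_0^2).
$$
It follows that $h_0(t'')^2\le C\big(S(t''-t')[h_0(t')^2]+g_0^2\big)$. By Lemma 2.2,
$$
\|\Psi(y(t''))\|_\infty\le C\min\big\{\|\Psi(y(t'))\|_\infty,\ (t''-t')^{-n/4}\|\Psi(y(t'))\|_\Omega\big\}+CM\rho . \tag{3.4}
$$
In particular, using (2.4) for the second bound,
$$
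\|\Psi(y)\|_\infty\le CM^J\rho,\qquad\|\partial_t\xi_i\|_X\le CM^J\rho\qquad\text{on }I. \tag{3.5}
$$

*Step 2: the traces follow one linear feedback.* Divide $I$ into at most $M^{J+7}$ intervals of length at most $M^{-J-7}$. Consider one of them, with left endpoint $t'$. By (2.11), (2.12) and (3.5), on this interval
$$
\|\kappa(\xi_i(t))-\kappa(\xi_i(t'))\|_\infty+\|EP_s(\xi_i(t)-\xi_i(t'))\|_\infty\le CM^{-5/2}\rho\le M^{-2}\rho . \tag{3.6}
$$
Define there
$$
f_l=-EP_s(y_l-y_1)(t'),\qquad m_i=\Phi(\xi_i(t'))-P_s\xi_i(t'),\qquad g=\delta^{-1}\Big(\sum_i|Em_i|+M^{-2}\rho\Big).
$$
Put $v=y-f$ and $h=(\Psi(v)-g)_+$. We have $f_1=0$ and $(\mathcal Lf)_i=-EP_s\xi_i(t')$. Hence Lemma 2.4 bounds $f$ and $g$ in $W^{1,\infty}$ by $CM\rho$.

Since $\sigma_i-(\mathcal Lv)_i=(\mathcal Lf)_i-\kappa(\xi_i(t))$, estimate (3.6) gives $|\sigma-\mathcal Lv|_\infty\le\delta g$. Where $h>0$ we have $M^{-2}\rho\le g<\Psi(v)\le M^{J+1}\rho$. So (3.1) and (3.2) yield
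$$
h\Psi'(v)\cdot(u+d)\le-\Gamma h^2\ \text{ on }\mathcal O,\qquad\Gamma=M^{6J+24}.
$$
For each spatial derivative $\partial$, on $\{h>0\}$,
$$
\begin{aligned}
\partial y\cdot\partial\big(h\Psi'(v)\big)&=\partial h\,\big(\partial h+\partial g+\Psi'(v)\cdot\partial f\big)+h\Psi''(v)[\partial v,\partial v+\partial f]\\
&\ge\tfrac12|\partial h|^2-CM^2\rho^2 .
\end{aligned}
$$
Here we used $\Psi''[a,a+b]\ge-\frac14\Psi''[b,b]$ and $h|\Psi''(v)|\le C$. The reaction term is controlled by $\Psi'(v)\cdot y\le\Psi(y)$. Testing (2.1) with $2h\Psi'(v)$ now gives
$$
\frac d{dt}\|h\|_\Omega^2+\|\nabla h\|_\Omega^2+2\Gamma\|h\|_{\mathcal O}^2\le CM^{2J}\rho^2 .
$$
Integrate, use $h\le CM^J\rho$, and sum over the subintervals. With $h$, $g$ and $m_i$ now defined piecewise in time, we obtain
$$
\int_I\big(\|h\|_{H^1(\Omega)}^2+\Gamma\|h\|_{\mathcal O}^2\big)dt\le CM^{3J+7}\rho^2 .
$$
In both cases, Lemma 2.2 gives $\|h\|_\Sigma^2+\|h\|_{\mathcal O}^2\le C\|h\|_{\mathcal O}\|h\|_{H^1(\Omega)}$. Therefore
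$$
\int_I\big(\|h\|_\Sigma^2+\|h\|_{\mathcal O}^2\big)dt\le C\Gamma^{-1/2}M^{3J+7}\rho^2\le M^{-4}\rho^2 . \tag{3.7}
$$
Finally, $|\mathcal Lv|_\infty\le C(h+g)$. Together with (3.6), this gives, in $\Omega$ and on $\Sigma$,
$$
\xi_i=-EP_s\xi_i+\eta_i,\qquad|\eta_i|\le C\Big(h+\sum_l|Em_l|+M^{-2}\rho\Big). \tag{3.8}
$$

*Step 3: decay of the weak norm.* Fix $i$ and put $\varphi=P_s\xi_i(t)$. By (2.4), (3.8) and (2.6),
$$
\begin{aligned}
\frac d{dt}|\xi_i|_s^2&=2c|\xi_i|_s^2-2q_s(A\varphi,\varphi)-2\|\mathcal C\varphi\|_\Sigma^2+2\int_\Sigma\eta_i\,\mathcal N\varphi\\
&\le(2c-\lambda)|\xi_i|_s^2-\|\mathcal C\varphi\|_\Sigma^2+2\int_\Sigma\eta_i\,\mathcal N\varphi .
\end{aligned}
$$
On $\Sigma$ we have $|Em_l|\,|\mathcal N\varphi|=|\mathcal Cm_l|\,|\mathcal C\varphi|$. Hence (2.13), (2.11) and (3.3) give
$$
\int_\Sigma|\eta_i\,\mathcal N\varphi|\le C\lambda^{3/8}\rho\,\|\mathcal C\varphi\|_\Sigma+CM\rho\big(\|h\|_\Sigma+M^{-2}\rho\big).
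$$
By Young's inequality,
$$
\frac d{dt}|\xi_i|_s^2\le-\frac\lambda2|\xi_i|_s^2+C\lambda^{3/4}\rho^2+M^2\|h\|_\Sigma^2 .
$$
Using (3.7), we conclude that on $I$
$$
|\xi_i(t)|_s^2\le\rho^2\big(e^{-\lambda(t-t_0)/2}+C\lambda^{-1/4}+M^{-2}\big)\le\rho^2\big(e^{-\lambda(t-t_0)/2}+e^{-4}\big). \tag{3.9}
$$
This improves (3.3) strictly. By continuity, (3.3) and (3.5) hold on all of $[t_0,t_0+\tau]\cap[0,T_0)$, which proves the first assertion.

Assume from now on that $I=[t_0,t_0+\tau]$. By (3.9), $|\xi_i(t_0+\tau)|_s^2\le2e^{-4}\rho^2\le e^{-3}\rho^2$. Then (2.10) gives $|\xi_i(t_0+\tau)|_{s+1}\le e^{-s-1}$.

*Step 4: decay of the maximum norm.* By (3.8), $|\xi_i|\le C(h+M\rho)$. So (3.7) gives
$$
\int_I\big(\|\xi_i\|_\Sigma^2+\|\xi_i\|_{\mathcal O}^2\big)dt\le CM^2\rho^2 .
$$
Since $\partial_t\xi_i\in L^2(I;(\operatorname{dom}A)')$, we may test (2.4) with $A^{-1}\xi_i$. This yields
$$
\frac d{dt}\|A^{-1/2}\xi_i\|_D^2+\|\xi_i\|_D^2\le2c\|A^{-1/2}\xi_i\|_D^2+C\|\xi_i\|_\Sigma^2 .
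$$
By interpolation and the choice $J=6p$,
$$
\|A^{-1/2}\xi_i(t_0)\|_D\le\|\xi_i(t_0)\|_X^{1/(2p)}\|\xi_i(t_0)\|_D^{1-1/(2p)}\le CM^{J-3}\rho .
$$
The last three estimates give $\int_I\|\Psi(y)\|_\Omega^2\,dt\le CM^{2J-6}\rho^2$. Hence some $t'\in[t_0,t_0+\tau/2]$ satisfies $\|\Psi(y(t'))\|_\Omega\le C\lambda^{1/2}M^{J-3}\rho$. By (3.4),
$$
\|\Psi(y(t_0+\tau))\|_\infty\le C\lambda^{(n+2)/4}M^{J-3}\rho\le M^{J-1}\rho\le M(s+1)^Je^{-s-1}.
$$
The last inequality uses $M(s+1)\ge e^{-C_1}M(s)$, which follows from (2.14). Thus $y(t_0+\tau)\in\mathcal S_{s+1}$. ∎

**Proof of Theorem 3.1.** We first verify (3.2) for every $s$. Put $a_0=\min\{1-\alpha,\beta-1\}\in(0,1)$. For $r$ in the range of (3.2),
$$
\psi(r)/r\ge\delta\gamma e^{a_0|\log r|}\ge\delta\gamma e^{a_0|s|}M(s)^{-J-1}.
$$
It therefore suffices that $\delta\gamma\ge\sup_sM(s)^{7J+25}e^{-a_0|s|}$. Since $\log M(s)\le C_1(\mu^{4/7}+|s|^{4/7})$, this holds when $\gamma\ge\exp(C_2\mu^{4/7})$ with $C_2$ large.

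For integers $s$ put
$$
T_s=\sum_{k\ge s}\frac8{\lambda(k)},\qquad\Theta_s=C\sup_{k\ge s}M(k)^Je^{-k},
$$
with $C$ from Lemma 3.2. Then $\Theta_s$ is finite and tends to $0$ as $s\to\infty$. Also
$$
T_s\le8\big(\mu^{-8/7}+14\mu^{-1/7}\big)\le120\,\mu^{-1/7}.
$$

Every $y^0\in L^\infty(\Omega)^N$ lies in $\mathcal S_s$ for some sufficiently negative integer $s$. Take a maximal solution on $[0,T_0)$ and apply Lemma 3.2 at the scales $s,s+1,\dots$. This gives $\|\Psi(y(t))\|_\infty\le\Theta_s$ for $t<\min\{T_s,T_0\}$. If $T_s<T_0$, it also gives $\|\Psi(y(t))\|_\infty\to0$ as $t\uparrow T_s$. By continuity in $L^2$, we then have $\Psi(y(T_s))=0$.

A consensus state belongs to every $\mathcal S_k$. Restarting the argument at any scale $k$ shows that $\|\Psi(y)\|_\infty$ stays below $\Theta_k$ and vanishes again after time $T_k$. By repetition, it stays below $\Theta_k$ on all of $[T_s,T_0)$. Letting $k\to\infty$ shows that consensus persists.

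Thus $\|\Psi(y)\|_\infty\le\Theta_s$ on $[0,T_0)$, and Proposition 2.1 gives $T_0=\infty$. Hence $t^*\le T_s\le T_{\max}$. Finally, for any given $s$, the state $y^0$ lies in $\mathcal S_s$ once $\|\mathcal Ly^0\|_\infty$ is small enough. This proves stability. ∎

**Remark 3.1.** The graph need not be known exactly. Fix $b_R>d_{\max}$ and $b_F>b_R+2d_{\max}$. A small change of the nonzero weights changes $\mathcal Lv$ by at most $\frac\delta2\Psi(v)$, so Lemma 3.1 persists with the same $\Psi$ and with $\delta/2$. The other constants are locally uniform as well. By compactness, one pair $(\mu,\gamma)$ serves all graphs with a spanning tree that have at most a given number of nodes and nonzero weights in a given compact subset of $(0,\infty)$.

Near consensus the power terms can be omitted.

**Theorem 3.2.** Suppose that $G$ has a spanning tree, that (2.3) holds and that $\mu\ge\mu_0$. Let $\gamma=0$, so that $|u_i|\le b_i$. There is $\varepsilon_0\in(0,1)$ such that the MAS achieves FTC from every bounded $y^0$ with $\|\mathcal Ly^0\|_\infty\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Moreover,
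$$
t^*\le C\big(\log(1/\varepsilon)\big)^{-1/7}.
$$

**Proof.** Now $\psi=\delta$, and (3.2) reads $\delta\ge M(s)^{7J+25}e^{-s}$. This holds for all large $s$. For small $\varepsilon$, (2.11) gives $y^0\in\mathcal S_s$ with $s=\lfloor\frac12\log(1/\varepsilon)\rfloor$. The preceding iteration needs only scales $k\ge s$. It gives $t^*\le T_s\le Cs^{-1/7}$. ∎

Without disturbance the relay can be omitted.

**Corollary 3.1.** Suppose that $G$ has a spanning tree and $d_i\equiv0$. Then the conclusions of Theorem 3.1 hold, with suitable $\mu_0$ and $C_2$, for the continuous controller
$$
u_i=-\gamma\big(\operatorname{sig}^\alpha\sigma_i+\operatorname{sig}^\beta\sigma_i\big),
$$
which is the same for all agents.

**Proof.** Take $\Psi$ from Lemma 3.1 with $d_{\max}=0$, $b_R=1$ and $b_F=2$. Its inequalities for the power vectors give (3.1) with $\psi(r)=\delta\gamma(r^\alpha+r^\beta)$. The proof of Theorem 3.1 used only this part of $\psi$. ∎

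The last result shows that the graph condition, the relay thresholds and the shift are all needed.

**Proposition 3.1.**

(i) If $G$ has no spanning tree, the controller (2.2) does not achieve FXC for any gains.

(ii) Suppose that $G$ has a spanning tree and that (2.2) achieves FXC. Then (2.3) holds with $\ge$ in place of $>$. Moreover, no controller of any kind with $|u_i|\le b<d_{\max}$ for all $i$ can maintain consensus against all admissible disturbances.

(iii) If $\kappa$ is replaced by $0$, then FTC fails from some arbitrarily small initial states, for all gains. This happens already for $N=2$, $a_{12}=a_{21}=1$ and $d=0$.

**Proof.** The proof of Proposition 2.1 still works when some inputs are prescribed bounded functions. We use this in (i) and (ii).

(i) There are two disjoint nonempty groups of agents, neither of which receives data from outside itself. Give each group a common initial profile, different for the two groups, and let $d=0$. The input $0$ satisfies (2.2) in both groups. The free semigroup is injective, so the groups never agree.

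(ii) If $y_i=y_j$ on a time interval, then (2.1) gives $u_i+d_i=u_j+d_j$ there. The choice $d_i=d_{\max}=-d_j$ proves the last assertion. Since (2.2) gives $|u_i|\le b_i$ at consensus, it also proves $b_R\ge d_{\max}$ when $|R|\ge2$.

If $F\ne\emptyset$, give all roots the same initial profile, the disturbance $d_{\max}$ and the input $b_R$. This input satisfies (2.2), because $\sigma_i=0$ on $R$. Give the other agents the disturbance $-d_{\max}$. Consensus then requires $b_R+d_{\max}\le b_F-d_{\max}$.

(iii) Let $z=y_1-y_2$ start from a positive constant. Where $z<0$ we have $u_1-u_2\ge0$. Testing with the negative part of $z$ therefore gives $z\ge0$. Let $\varphi\ge0$ be a principal Dirichlet eigenfunction of a component of $D$, with eigenvalue $\lambda_1$. Then $\mathcal N\varphi\ge0$, and (2.4) gives $\frac d{dt}\int_Dz\varphi\ge(c-\lambda_1)\int_Dz\varphi$. Hence $\int_Dz\varphi$ never vanishes. ∎

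## 4 Illustrative examples

The following are direct applications of the theorems, not numerical simulations.

**Example 1.** Consider the three-agent undirected path of [11, Example 1], with $\Omega=(0,2)$, $c=0$ and $d_{\max}=3$. Restrict both the control and the disturbance to $\mathcal O=(0.99,1.01)$. All agents are roots, so (2.3) reads $b_R>3$. After rescaling time, Theorem 3.1 gives exact agreement on all of $(0,2)$ by any chosen deadline, although only one percent of the interval is actuated. By Proposition 3.1(ii), no relay gain below $3$ can do this.

**Example 2.** Let $\Omega$ be a ball in $\mathbb R^3$, and let $\mathcal O$ be a small cap on its boundary. Take $c$ so large that the free agents are unstable. Connect $N\ge3$ agents in a directed ring, which is strongly connected but not detail-balanced. Theorem 3.1 applies for every $b_R>d_{\max}$. If one link is removed, the ring becomes a chain with a single root. The theorem then applies with $b_R=0$ and every $b_F>2d_{\max}$.

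## 5 Conclusions

Identical linear reaction–diffusion agents can be brought to exact consensus in any fixed time from an arbitrarily small interior or boundary region. This holds on every directed graph with a spanning tree, for bounded initial data and bounded disturbances acting through the actuator. The controller is memoryless and time-invariant. Its key property is the near-linearity (2.13), which lets agents with different errors act with almost the same gain.

The result has limitations. Each agent measures its whole relative profile. The power gain supplied by the proof is of size $\exp(CT^{-4})$ for a short deadline $T$, and we do not claim that this is optimal. Equality in (2.3) is left open when $d_{\max}>0$. Output feedback, switching graphs and nonlinear reaction terms are natural next problems.
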